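# The Communication Price of an Unknown Diagonal Preconditioner in Distributed Convex Optimisation Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive momentum method | communication lower bounds | directed networks | distributed constrained optimisation | quantised communication

## ABSTRACT

Adaptive methods are meant to replace the tuning of one step size per coordinate. We determine how far this is possible when cost is measured in communication rounds and local computation is unrestricted. Agents on a known, fixed, strongly connected directed network hold convex losses that are normalised by an unknown diagonal preconditioner with condition number at most $\kappa$. Up to logarithmic factors and a network distance factor, accuracy $\varepsilon$ has the following minimax cost. Unconstrained smooth problems take $1/\sqrt\varepsilon$ rounds, as if the preconditioner were known. Unconstrained Lipschitz problems take $\min\{\sqrt\kappa/\varepsilon,1/\varepsilon^2\}$ rounds, instead of $1/\varepsilon$. Under a worst-case convex constraint, the two costs become $\sqrt{\kappa/\varepsilon}$ and $\sqrt\kappa/\varepsilon$, so ignoring the preconditioner is optimal. The adaptive upper bounds come from a new quantised algorithm in which agents veto unsafe step sizes. The lower bounds hold for all randomised protocols, provided that $\varepsilon$ is below an absolute constant and the dimension exceeds a polynomial in $\kappa$, $1/\varepsilon$ and the logarithms of the network size and message length.

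## 1 | Introduction

When variables are badly scaled, a good diagonal preconditioner can save most of the communication in a distributed optimisation task. The right preconditioner depends on all the local losses and on the solution, so no agent knows it in advance. Distributed adaptive momentum methods try to learn it while optimising. This paper asks whether any method can do so and remain as fast as a method that was given it.

**Literature review:** AdaGrad [1] and Adam [2] set coordinatewise step sizes from observed gradients. Nazari et al. [3] brought this idea to networks. Lü et al. [4], whose work is our starting point, proposed the QPS-DADAM algorithm, which combines it with random quantisation, push-sum and projection onto a general convex set. Their aims are faster convergence and lower sensitivity to step sizes. Their stated rate is $\tilde O(1/\sqrt T)$ with a dimension-dependent constant, and it is not compared with a tuned preconditioner. Chen et al. [5] showed that private adaptive step sizes can prevent convergence, and Cheng and Glasgow [6] analysed adaptive methods with local updates.

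In a known Euclidean geometry, the optimal numbers of rounds are of order $1/\varepsilon$ for Lipschitz losses and $1/\sqrt\varepsilon$ for smooth losses [7, 8]. The multi-round lower bounds in these works restrict the operations that agents may perform.

Unknown scales have mainly been studied on one machine. For smooth strongly convex functions, Kunstner et al. [9] compete with the best diagonal preconditioner up to a factor of order $\sqrt d$ in dimension $d$, without acceleration. Parameter-free online methods adapt to each coordinate of the solution when gradient bounds are known [10], and pay a penalty otherwise [11]. Carmon and Hinder [12] quantified the price, in samples, of not knowing the distance to the solution and the Lipschitz constant. To our knowledge, the communication price of an unknown preconditioner has not been determined.

Our contributions are as follows.

1. We identify the minimax number of rounds $\Phi$ in Table 1. A known preconditioner corresponds to $\kappa=1$.
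2. We propose a quantised veto-based distributed adaptive momentum (QV-DAM) algorithm. It needs $\tilde O(\Delta/\sqrt\varepsilon)$ rounds for unconstrained smooth losses, where $\Delta$ is the network diameter. It needs $\tilde O(\Delta/\varepsilon^2)$ rounds for Lipschitz losses on sets such as $\mathbb R^d$, boxes and centred $\ell_p$ balls.
3. We prove matching lower bounds in high dimension with no restriction on what messages contain. For Lipschitz losses, no protocol substantially beats the better of two options: ignoring the preconditioner, or giving up the fast $1/\varepsilon$ rate. Under a worst-case convex constraint, adaptation gains at most a constant factor.

**TABLE 1** | The function $\Phi$. Theorems 1 and 2 give the logarithmic factors, network factors and conditions on the dimension.

| Losses | $\mathcal X=\mathbb R^d$ | Worst-case convex $\mathcal X$ |
|---|---|---|
| Lipschitz | $\min\{\sqrt\kappa/\varepsilon,\ 1/\varepsilon^2\}$ | $\sqrt\kappa/\varepsilon$ |
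| Smooth | $1/\sqrt\varepsilon$ | $\sqrt{\kappa/\varepsilon}$ |

**Relation to earlier techniques:** Exponential weights over a grid of learning rates, with a second-order correction, come from [13, 14]. The momentum step is linear coupling [15]. The doubling schedule of our veto procedure is inspired by parallel packing and covering algorithms [16]. The lower bound uses pointer chasing [17], round elimination [18] and the first-disagreement test of refereed games [19]. The main new ingredients are the veto procedure and a construction that hides a preconditioner in a pointer-chasing problem.

**Organisation:** Section 2 states the problem, Section 3 designs the algorithm, Section 4 proves the bounds and Section 5 concludes. The results are theoretical, and we report no simulations.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^{\mathrm T}Dx$ and $[d]=\{1,\dots,d\}$. Products $\odot$, powers, exponentials and inequalities of vectors are coordinatewise. For $u\ge0$, let $u(U)=\sum_{\iota\in U}u_\iota$, and let $|u|$ be the sum of all entries. Put
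$$\mathrm{KL}(q\|\omega)=\sum_\iota\big(q_\iota\ln(q_\iota/\omega_\iota)-q_\iota+\omega_\iota\big)\ge0.$$
A *packing set* is a nonempty closed convex set of nonnegative vectors that contains every $u'$ with $0\le u'\le u$ whenever it contains $u$. The symbols $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 | Problem Statement

### 2.1 | Problem Formulation

We consider
$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $n\ge2$ and only agent $i$ knows the convex function $f_i:\mathbb R^d\to\mathbb R$. The closed convex set $\mathcal X$ contains $0$ and is known to all agents. We call $\mathcal X$ *solid* if $s\odot x\in\mathcal X$ for all $x\in\mathcal X$ and $s\in[0,1]^d$.

**Assumption 1.** There are a minimiser $x^*$ and a diagonal matrix $D$ with $I\preceq D\preceq\kappa I$ and $\|x^*\|_D\le1$, such that one of the following holds.

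- **(L)** Every $f_i$ is $1$-Lipschitz with respect to $\|\cdot\|_D$.
- **(S)** Every $f_i$ is differentiable, $\|\nabla f_i(0)\|_{D^{-1}}\le G$, and
$$f_i(x+v)\le f_i(x)+\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|_D^2\quad\text{for all }x,v.$$

The agents know $\kappa$, $G\ge1$ and which case holds. They do not know $D$. In case (L) we set $G=1$.

**Remark 2.1.** The unit constants are a normalisation. For radius $R$, Lipschitz constant $L$ and smoothness constant $H$, all measured with $D$, replace $\varepsilon$ by $\varepsilon/(LR)$ or $\varepsilon/(HR^2)$. The classical AdaGrad guarantee uses a weaker benchmark, in which $\|x^*\|_D$ is replaced by $\sqrt{\operatorname{tr}D}$ times the $\ell_\infty$ diameter of $\mathcal X$.

Each agent can determine which step sizes are safe for its own loss. In case (L), let $\mathcal W_i$ consist of the vectors $w\in[0,1]^d$ with $\langle w,g^2\rangle\le1$ for all subgradients $g$ of $f_i$. In case (S), let it consist of the vectors $w\in[0,1]^d$ with
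$$f_i(x+w\odot v)\le f_i(x)+\langle\nabla f_i(x),w\odot v\rangle+\tfrac12\langle w,v^2\rangle\quad\text{for all }x,v.\tag{2}$$

Both are packing sets. For (2), convexity follows from that of $f_i$. To pass from $w$ to $w'\le w$, replace $v_j$ by $w'_jv_j/w_j$ wherever $w_j>0$. The intersection $\mathcal W=\bigcap_i\mathcal W_i$ contains the diagonal of $D^{-1}$, and hence $\kappa^{-1}\mathbf1$. The analysis uses the norm
$$N(v)=\max_{w\in\mathcal W}\langle w,v^2\rangle^{1/2}\le\|v\|.$$

### 2.2 | Network Structure

**Assumption 2.** The network is a fixed, known, strongly connected directed graph of diameter $\Delta$. In each synchronous round, every edge carries $B$ bits. Local computation is unrestricted, and private or shared randomness is allowed.

A protocol has *accuracy* $\varepsilon$ if, on every admissible instance, each agent outputs a point $\hat x\in\mathcal X$ with $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$.

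Integer vectors can be added along a shortest-path in-tree, and their sum returned along an out-tree, in at most $2\Delta$ rounds. We call this a *summation*.

Let $\Delta_0$ be the largest directed distance from a set $S_1$ to a disjoint set $S_2$, where each set has $\lceil n/4\rceil$ agents. Then $1\le\Delta_0\le\Delta$. The two quantities have the same order on directed rings, square grids and complete graphs.

### 2.3 | Application Examples

(a) *Image restoration.* For $f_i(x)=\frac12\|H_ix-y_i\|^2$, condition (2) is the linear matrix inequality $H_i\operatorname{diag}(w)H_i^{\mathrm T}\preceq I$.

(b) *Worst-case regression.* If $f_i$ is a maximum of finitely many affine functions, each active piece contributes one linear inequality to the definition of $\mathcal W_i$.

The local veto problems below are semidefinite programs in (a) and linear programs in (b).

## 3 | Algorithm Design

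Throughout this section, $K$ is the number of iterations and $r=\lceil\log_2(16nK)\rceil$.

### 3.1 | Random Quantiser

At a common point, each agent computes a subgradient. It rounds every coordinate at random, without bias, to an adjacent multiple of $1/(K^2\sqrt d)$. One summation gives all agents the same average
$$\bar g=g+\xi,\qquad\mathbb E[\xi\mid\text{past}]=0,\qquad\|\xi\|\le K^{-2},\tag{3}$$
where $g$ is the average of the exact subgradients.

### 3.2 | The Veto Procedure

Suppose that the agents share a nonnegative vector $\omega$ on a finite index set $\mathcal I$, and that agent $i$ privately holds a packing set $\Omega_i$. The procedure $\mathrm{Veto}(\omega)$ starts with $\omega^0=\omega$ and $U_i^0=\mathcal I$. For $k=0,\dots,r$, it performs two operations.

1. One summation counts the vetoes, and all agents set
$$s^k=2^{k-r}\sum_i\mathbf1_{U_i^k},\qquad\omega^{k+1}=\omega^k\odot e^{-s^k}.$$
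2. If $k<r$, agent $i$ chooses $u_i^k$ to maximise $u(U_i^k)$ over $u\in\Omega_i$ with $u\le\omega^{k+1}$. It keeps its veto on the unsaturated indices
$$U_i^{k+1}=\{\iota\in U_i^k:\ u^k_{i,\iota}<\omega^{k+1}_\iota\}.$$

The output is $\omega^{r+1}$, which is at most $\omega$.

### 3.3 | The QV-DAM Algorithm

Let $\mathcal Y=\mathcal X$ in case (L), where $\mathcal X$ is required to be solid. In case (S), where $\mathcal X=\mathbb R^d$, let $\mathcal Y$ be the Euclidean unit ball.

**Step 1 (Weights on learning rates):** Let $\mathcal H$ consist of the signed integer powers of two with magnitude in $[1/(4\sqrt\kappa),K\sqrt d]$. Put $\mathcal I=[d]\times\mathcal H$. A weight vector determines a point and a vector of step sizes:
$$z_j(\omega)=\sum_{\eta\in\mathcal H}\eta\,\omega_{j,\eta},\qquad h_j(\omega)=\sum_{\eta\in\mathcal H}\eta^2\omega_{j,\eta}.$$
Write $z=z^+-z^-$, separating positive and negative $\eta$, and define the packing sets
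$$\Omega_i=\{\omega\ge0:h(\omega)\in\mathcal W_i\},\qquad\Omega_{\mathcal Y}=\Big\{\omega\ge0:\prod_j[-z_j^-(\omega),z_j^+(\omega)]\subseteq\mathcal Y\Big\}.$$
Let $\Pi(\omega)$ minimise $\mathrm{KL}(\cdot\|\omega)$ over $\Omega_{\mathcal Y}$. Given a common vector $v_t$, the update is
$$\tilde\omega_{t,j,\eta}=\omega_{t,j,\eta}\exp(-\eta v_{t,j}-\eta^2v_{t,j}^2),\qquad\omega_{t+1}=\mathrm{Veto}(\Pi(\tilde\omega_t)).\tag{4}$$

**Step 2 (Search for a descent step):** This step is used only in case (S). Given $v$, take the index set $\{j:v_j\ne0\}$ and the packing sets $\{w\odot v^2:w\in\mathcal W_i\}$. Starting from $v^2/\kappa$, apply the map $\omega\mapsto\mathrm{Veto}(e^{1/4}\omega)$ a total of $\lfloor10(1+\ln\kappa)\rfloor+1$ times.

Among all vectors in this sequence, select one with largest $|\omega|$. The output $w=\mathrm{Search}(v)$ has $w_j=\omega_j/(2rv_j^2)$ when $v_j\ne0$, and $w_j=0$ otherwise.

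**Step 3 (Step weights and momentum):** Put $\zeta=1/(\kappa K^2d|\mathcal I|)$ and $\Lambda_0=4\ln(4/\zeta)+2$. Set
$$\alpha_t=\sqrt{\frac{\Lambda_0}{12rK}}\ \text{ in case (L)},\qquad\alpha_t=\frac t{384r^2}\ \text{ in case (S)},\qquad A_t=\sum_{s\le t}\alpha_s.$$

**ALGORITHM 1** | The QV-DAM Algorithm.

> **Initialise:** $\omega_1=\Pi(\zeta\mathbf1)$ and $y_0=0$.
>
> **for** $t=1,\dots,K$ **do**
> 1. Set $z_t=z(\omega_t)$.
> 2. Set $x_t=z_t$ in case (L), and $x_t=(A_{t-1}y_{t-1}+\alpha_tz_t)/A_t$ in case (S).
> 3. Compute $\bar g_t$ at $x_t$ by (3).
> 4. In case (S), set $w_t=\mathrm{Search}(\bar g_t)$ and $y_t=x_t-w_t\odot\bar g_t$.
> 5. Apply (4) with $v_t=\alpha_t\bar g_t$.
>
> **Output:** $\hat x=K^{-1}\sum_tx_t$ in case (L), and $\hat x=y_K$ in case (S).

All summations are exact, so all agents hold the same iterates.

### 3.4 | Comparison With the QPS-DADAM Algorithm

QPS-DADAM builds its step sizes from subgradients already observed. QV-DAM also uses each agent's knowledge of its entire loss. Some such knowledge is necessary, as the following example shows.

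For a uniformly random index $j^*$, consider
$$F(x)=\max\Big\{-\sum_jx_j,\,-1\Big\}+d\max_{j\ne j^*}|x_j|.$$
Let $D$ have entry $1$ at $j^*$ and $\kappa=4d^2$ elsewhere. Then $F$ is $\sqrt2$-Lipschitz for $\|\cdot\|_D$, and it attains its minimum $-1$ at the $j^*$-th unit vector.

Unless $j^*$ is the first index maximising $|x_j|$, we have $F(x)\ge0$, and a value and subgradient can be returned that do not depend on $j^*$. Each query therefore tests one candidate index. Constant accuracy requires $\Omega(d)=\Omega(\sqrt\kappa)$ subgradient evaluations.

## 4 | Convergence Proof and Lower Bounds

### 4.1 | Auxiliary Lemmas

**Lemma 1.** *The following standard facts hold.*

*(a) $\Pi(\omega)\le\omega$, and $\mathrm{KL}(q\|\Pi(\omega))\le\mathrm{KL}(q\|\omega)$ for all $q\in\Omega_{\mathcal Y}$.*

*(b) [20] If $F$ is convex and $L$-Lipschitz in the Euclidean norm, its Moreau envelope $\min_y\{F(y)+\frac H2\|x-y\|^2\}$ is convex, $L$-Lipschitz and $H$-smooth. It lies between $F-L^2/(2H)$ and $F$.*

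*(c) [20] For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$.*

*(d) [21] For an $H$-smooth convex function on a compact convex subset of the Euclidean unit ball, accelerated stochastic approximation has expected error $O(H/K^2+\sigma/\sqrt K)$. It uses $K$ unbiased gradients of variance at most $\sigma^2$, evaluated in that set.*

In (a), taking the minimum with $\omega$ preserves feasibility and lowers the divergence of any vector that exceeds $\omega$ somewhere. The second claim is the Pythagorean inequality for Bregman projections.

We also need a standard communication problem. Every internal node of a complete $b$-ary tree of depth $J$ carries an independent uniform pointer to a child. Alice knows the pointers at odd levels, starting with the root at level $1$, and Bob knows the others. Following the pointers leads to a leaf $a^*\in[b]^J$.

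**Lemma 2.** (cf. [17, 18]) *Suppose that $J-1$ messages of $\beta$ bits are sent, the $\ell$-th by the player who does not own level $\ell$. The player who does not own level $J$ can then guess the last symbol of $a^*$ with probability at most $1/b+(J-1)\sqrt{\beta/(2b)}$.*

*Proof.* We use induction, allowing either player to own the root. The case $J=1$ is immediate.

For $J>1$, fix the shared randomness. The first sender's input consists of independent parts $Y_1,\dots,Y_b$, one for each subtree. Hence the first message $M$ satisfies $\sum_jI(M;Y_j)\le\beta$. The root pointer $j$ is uniform and independent of these variables. By the inequalities of Pinsker and Jensen, replacing $(M,Y_j)$ by independent variables with the same marginals changes the law by at most $\sqrt{\beta/(2b)}$ in total variation, on average over $j$.

Given an instance of depth $J-1$, the players draw $j$ and $M$ publicly and place the instance in subtree $j$. The first sender samples the rest of their input and their private randomness conditionally on $(M,Y_j)$, choosing arbitrarily if this pair is impossible. The other player samples their remaining pointers independently.

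They then run the protocol from its second message. This loses at most $\sqrt{\beta/(2b)}$ in success probability, and the induction hypothesis applies. □

### 4.2 | Supporting Lemmas

The first lemma shows that the veto procedure acts as an approximate projection onto all the private sets at once.

**Lemma 3.** *Let $\omega'=\mathrm{Veto}(\omega)$.*

*(a) If $\omega\in2re^{1/4}\Omega_i$, then $\omega'\in2r\Omega_i$.*

*(b) If $2q\in\Omega_i$ for every $i$, then $\mathrm{KL}(q\|\omega')\le\mathrm{KL}(q\|\omega)+|q|/(16K)$.*

*Proof.* (a) If $\iota\in U_i^r$, then $s^r_\iota\ge1$. Otherwise, $\iota$ was removed at some stage $k$, and $u^k_{i,\iota}=\omega_\iota^{k+1}\ge\omega'_\iota$. Thus
$$\omega'\le\sum_{k<r}u_i^k+e^{-1}\omega\in(r+2re^{-3/4})\Omega_i\subseteq2r\Omega_i.$$

(b) Fix $i$ and $k<r$, write $u=u_i^k$, and take $y\in\Omega_i$. The vector $\min\{(1-\tau)u+\tau y,\omega^{k+1}\}$ is feasible in the problem defining $u$. For small $\tau>0$, it equals $(1-\tau)u+\tau y$ on $U_i^{k+1}$ and is at least $(1-\tau)u$ elsewhere. Optimality of $u$ gives
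$$y(U_i^{k+1})\le u(U_i^k)\le\omega^{k+1}(U_i^k).$$
Take $y=2q$, multiply by $2^{k-r}$ and sum over $i$. Since $e^s\ge1+s$,
$$\langle q,s^{k+1}\rangle\le\langle\omega^{k+1},s^k\rangle\le|\omega^k|-|\omega^{k+1}|.$$
Also, $\langle q,s^0\rangle=n2^{-r}|q|\le|q|/(16K)$. Therefore
$$\mathrm{KL}(q\|\omega')-\mathrm{KL}(q\|\omega)=\sum_{k=0}^r\langle q,s^k\rangle+|\omega^{r+1}|-|\omega^0|\le\frac{|q|}{16K}.\qquad\square$$

**Lemma 4.** *There is a point $x^\circ\in\mathcal Y$ with $\|x^\circ-x^*\|_D\le1/K$ such that, for every sequence $v_1,\dots,v_K$, update (4) gives $z_t\in\mathcal Y$ and*
$$\sum_{t=1}^K\langle v_t,z_t-x^\circ\rangle\le\Lambda_0+3r\sum_{t=1}^KN(v_t)^2.\tag{5}$$

*Proof.* Obtain $x^\circ$ from $x^*$ by setting to zero the coordinates with $D_{jj}|x_j^*|<1/(K\sqrt d)$. The distance bound follows from $D_{jj}\ge1$, and $x^\circ\in\mathcal Y$ because $\mathcal Y$ is solid.

Every remaining coordinate satisfies $1/(K\sqrt d)\le D_{jj}|x_j^*|\le\sqrt\kappa$. Hence there is $\eta_j\in\mathcal H$ with $1/4<\eta_jD_{jj}x_j^*\le1/2$. Put $q_{j,\eta_j}=x_j^*/\eta_j$, with all other entries zero. Then
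$$z(q)=x^\circ,\qquad h_j(q)\le\frac1{2D_{jj}},\qquad|q|\le4\|x^*\|_D^2\le4.$$
In particular, $q\in\Omega_{\mathcal Y}$ and $2q\in\Omega_i$ for all $i$. Lemma 1(a) gives $\mathrm{KL}(q\|\omega_1)\le4\ln(4/\zeta)+1$.

Initially $h(\omega_1)\le\kappa^{-1}\mathbf1$, so $\omega_1\in\Omega_i$. Since $e^{s-s^2}\le e^{1/4}$, Lemmas 1(a) and 3(a) show inductively that $\omega_t\in\Omega_{\mathcal Y}\cap2r\Omega_i$. Thus $z_t\in\mathcal Y$ and $h(\omega_t)\in2r\mathcal W$.

For all real $s$ we have $e^{s-s^2}\le1+s+s^2$. Indeed, $e^s\le1+s+s^2$ for $s\le1$, and $e^{s-s^2}\le1$ otherwise. Consequently,
$$\begin{aligned}\mathrm{KL}(q\|\tilde\omega_t)-\mathrm{KL}(q\|\omega_t)&\le\langle v_t,x^\circ-z_t\rangle+\langle h(q)+h(\omega_t),v_t^2\rangle\\&\le\langle v_t,x^\circ-z_t\rangle+3rN(v_t)^2.\end{aligned}$$
Projection and veto together increase the divergence by at most $1/(4K)$. Summing over $t$ proves (5). □

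**Lemma 5.** *The vector $w=\mathrm{Search}(v)$ belongs to $\mathcal W$ and satisfies $\langle w,v^2\rangle\ge N(v)^2/(16r)$.*

*Proof.* Membership follows from Lemma 3(a). Assume $v\ne0$, let $w^*$ attain $N(v)$, and put $q=w^*\odot v^2/2$. Then $|q|=N(v)^2/2$ and $|v^2/\kappa|\le2|q|$, so
$$\mathrm{KL}(q\|v^2/\kappa)\le(1+\ln\kappa)|q|.$$
If the current vector has $|\omega|<|q|/4$, Lemma 3(b) shows that the next pass changes the divergence by at most
$$-\frac{|q|}4+(e^{1/4}-1)|\omega|+\frac{|q|}{16}<-\frac{|q|}{10}.$$
This cannot happen on every pass, because the divergence is nonnegative. Some vector in the sequence therefore has $|\omega|\ge N(v)^2/8$. □

The last lemma supplies the geometry for the lower bounds. It makes the support of a solution almost disjoint from the supports of the subgradients.

**Lemma 6.** *Let $J\ge2$ be even, let $b\ge3$ and $Q\ge2$ be integers, and put $\theta=J/Q$. In dimension $O(J^2Q^2\ln b)$ there are nonnegative vectors $x_a,\lambda_a^0,\lambda_a^1$, indexed by $a\in[b]^J$, with the following properties for $\pi\in\{0,1\}$.*

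*(a) $\|x_a\|^2=2J$ and $\|\lambda_a^\pi\|^2=J/2$. One coordinate, numbered $0$, equals $\sqrt J$ in every $x_a$ and zero in every $\lambda_a^\pi$.*

*(b) If $a$ and $a'$ first differ at a position congruent to $\pi$ modulo $2$, then $1/4\le\langle\lambda_{a'}^\pi,x_a\rangle\le1+\theta$. In all other cases, including $a=a'$, this inner product is at most $\theta$.*

*(c) The restriction of $\lambda_{a'}^\pi$ to the support of $x_a$ has squared norm $\langle\lambda_{a'}^\pi,x_a\rangle$.*

*Proof.* Let $m=\lceil24QJ\ln b\rceil$, and index the other coordinates by $[m]\times[J]\times[Q]\times\{0,1\}$. For each $t\in[m]$, give every tree node independent uniform labels $\phi_t\in[Q]$ and $\chi_t\in\{0,1\}$. Write $a|_\ell$ for the prefix of $a$ of length $\ell$.

For all $t$ and $\ell$, give $x_a$ the value $m^{-1/2}$ at
$$(t,\ \ell,\ \phi_t(a|_{\ell-1}),\ \chi_t(a|_\ell)).$$
For all $t$ and all $\ell\equiv\pi\pmod2$, give $\lambda_a^\pi$ the value $m^{-1/2}$ at
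$$(t,\ \ell,\ \phi_t(a|_{\ell-1}),\ 1-\chi_t(a|_\ell)).$$
Set coordinate $0$ as in (a) and all remaining entries to zero. Properties (a) and (c) follow.

For $\ell\equiv\pi$, the contribution of level $\ell$ to $\langle\lambda_{a'}^\pi,x_a\rangle$ is an average of $m$ independent indicators. It is zero before the first difference between $a$ and $a'$. Its mean is $1/2$ at the first difference and $1/(2Q)$ afterwards.

By Chernoff bounds, the contribution at the first difference is at least $1/4$, and each later one is at most $1/Q$, except with probability $e^{-m/(6Q)}\le b^{-4J}$ each. There are at most $Jb^{2J}$ such events, so some choice of labels satisfies (b). □

### 4.3 | Main Results

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\varepsilon\le1/2$, $\Lambda=\ln(2nd\kappa G/\varepsilon)$ and $B\ge Cd\Lambda^2$. Accuracy $\varepsilon$ is attained:*

*(a) by QV-DAM in $O(\Delta\Lambda^3/\varepsilon^2)$ rounds, in case (L) with solid $\mathcal X$;*

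*(b) by QV-DAM in $O(\Delta\Lambda^4/\sqrt\varepsilon)$ rounds, in case (S) with $\mathcal X=\mathbb R^d$;*

*(c) by a non-adaptive method in $O(\Delta\sqrt\kappa/\varepsilon)$ rounds in case (L), and $O(\Delta\sqrt{\kappa/\varepsilon})$ rounds in case (S), for every $\mathcal X$.*

*Proof.* (a) Every local subgradient has $N$-norm at most $1$, so $N(\bar g_t)\le2$. Convexity, (3) and Lemma 4 give
$$\mathbb Ef(\hat x)-f(x^*)\le\frac{\Lambda_0}{\alpha_1K}+12r\alpha_1+\frac1K\le8\sqrt{\frac{r\Lambda_0}K}.$$
Thus $K=O(\Lambda^2/\varepsilon^2)$ suffices, and each iteration uses $O(\Lambda)$ summations.

Subgradient entries are at most $\sqrt\kappa$ in magnitude, so a gradient message needs $O(d\Lambda)$ bits. A veto message contains $O(d\Lambda)$ integers between $0$ and $n$.

(b) By (2), (3) and Lemma 5,
$$\begin{aligned}f(y_t)&\le f(x_t)-\tfrac12\langle w_t,\bar g_t^2\rangle+\langle\xi_t,w_t\odot\bar g_t\rangle\\&\le f(x_t)-\tfrac14\langle w_t,\bar g_t^2\rangle+K^{-4}\\&\le f(x_t)-\frac{N(\bar g_t)^2}{64r}+K^{-4}.\end{aligned}\tag{6}$$
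Convexity and the definition of $x_t$ give
$$A_tf(x_t)-A_{t-1}f(y_{t-1})-\alpha_tf(x^\circ)\le\alpha_t\langle\nabla f(x_t),z_t-x^\circ\rangle.$$
Combine this with (6), sum over $t$, take expectations and apply (5). Since $3r\alpha_t^2\le A_t/(64r)$, the terms in $N(\bar g_t)^2$ have nonpositive coefficients. Hence
$$\mathbb Ef(y_K)-f(x^\circ)\le\Lambda_0/A_K+K^{-3}.$$
Also $f(x^\circ)-f(x^*)\le1/(2K^2)$, because $\nabla f(x^*)=0$. The total error is at most $770r^2\Lambda_0/K^2$. Thus $K=O(\Lambda^{3/2}/\sqrt\varepsilon)$ suffices, with $O(\Lambda^2)$ summations per iteration.

It remains to bound the message length. Since $\|z_t\|\le1$, we have $f(z_t)-f(x^*)\le2\kappa$. Convexity and (6) then give $f(x_t)-f(x^*)\le2\kappa+1$ for all $t\le K$. The middle line of (6) implies
$$\|y_t-x_t\|^2\le\langle w_t,\bar g_t^2\rangle\le16\kappa.$$
So $\|x_t\|\le1+4K\sqrt\kappa$, and all local gradients are polynomially bounded in $K$, $\kappa$ and $G$. Gradient messages again need $O(d\Lambda)$ bits.

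(c) Intersect $\mathcal X$ with the Euclidean unit ball, which contains $x^*$. In case (S), the losses are $\kappa$-smooth in the Euclidean norm. In case (L), they are $\sqrt\kappa$-Lipschitz, and taking Moreau envelopes with $H=\kappa/\varepsilon$ changes them by at most $\varepsilon/2$. Apply Lemma 1(d) with the gradients (3). Local gradients have norm at most $\sqrt\kappa G+\kappa$ on the ball, so the messages fit. □

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Under Assumption 2, let $\kappa\ge1$, $0<\varepsilon\le\varepsilon_0$ and*
$$d\ge C\kappa^5\varepsilon^{-6}\ln^3(nB\kappa/\varepsilon).$$
*In each of the four cases of Table 1, every protocol with accuracy $\varepsilon$ under Assumption 1 needs at least $c\Delta_0\Phi$ rounds. For the right column, this holds on a polytope $\mathcal X$ that is known to all agents. For the left column, it holds on every $\mathcal X$ containing the nonnegative part of the Euclidean unit ball.*

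*Proof.* **The hidden preconditioner.** Fix an even $J\ge2$, to be chosen last. Put
$$\beta=n^3B,\qquad b=8J^2\beta,\qquad Q=\lceil64J^2\kappa\ln b\rceil.$$
Take the vectors of Lemma 6, for which $\theta\le1/(64J\kappa\ln b)$.

Draw the pointers of Lemma 2. Let $\mathcal A$ be the set of leaves whose paths follow every pointer of Alice that they meet. Define $\mathcal B$ in the same way for Bob. Both sets contain $a^*$. Any other leaf of $\mathcal A$ first differs from $a^*$ at an even position, and any other leaf of $\mathcal B$ at an odd position.

Set $x^*=x_{a^*}$. Let $D$ have entry $1$ on the support of $x^*$ and $\kappa$ elsewhere. By Lemma 6,
$$R^2:=\|x^*\|_D^2=2J,\qquad\|\lambda_a^\pi\|_{D^{-1}}^2\le\langle\lambda_a^\pi,x^*\rangle+\frac J{2\kappa}.\tag{7}$$
The two convex functions
$$g_A(x)=\max_{a\in\mathcal A}(\langle\lambda_a^1,x\rangle-\theta)_+,\qquad g_B(x)=\max_{a\in\mathcal B}(\langle\lambda_a^0,x\rangle-\theta)_+$$
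vanish at $x^*$ by Lemma 6(b).

In each case we construct convex losses $F_A$ and $F_B$, known to Alice and Bob respectively. They are nonnegative on the feasible set and vanish at $x^*$. From any feasible $x$, Alice will be able to compute weights $\mu\ge0$ on the leaves, with $|\mu|\le1$, such that
$$F_A(x)+F_B(x)\ge\frac{1-\mu_{a^*}}4-\frac3{64}.\tag{8}$$
We also record a bound $Z$ on $LR$ or $HR^2$, in the notation of Remark 2.1.

**Case 1: Lipschitz losses without constraints.** Take $F_B=g_B$ and
$$F_A(x)=\min_{y\in\operatorname{conv}\{x_a:a\in\mathcal A\}}\ \max_{a'\in[b]^J}|\langle\lambda_{a'}^0,x-y\rangle|.$$
Alice writes a minimiser as a convex combination $y=\sum_{a\in\mathcal A}\mu_ax_a$. Using $a^*$ in both maxima gives
$$F_A(x)+F_B(x)\ge\langle\lambda_{a^*}^0,y\rangle-\theta\ge\frac{1-\mu_{a^*}}4-\theta.$$
By (7), both losses are Lipschitz for $\|\cdot\|_D$ with $L^2\le2+J/(2\kappa)$. We can take $Z=\sqrt{4J+J^2/\kappa}$.

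**Case 2: Smooth losses without constraints.** Use $D=I$, and replace the losses of Case 1 by their Moreau envelopes with $H=32J$. Their Euclidean Lipschitz constants are at most $\sqrt{J/2}$, so each loss decreases by at most $1/128$. Thus (8) holds.

Both envelopes are nonnegative and vanish at $x^*$, so their gradients at $0$ have norm at most $HR$. We take $Z=64J^2$.

**Case 3: Lipschitz losses with a constraint.** Let the feasible set be the convex hull of $0$ and all the $x_a$. It does not depend on the pointers. Writing $x(0)$ for coordinate $0$ of $x$, take
$$F_A(x)=g_A(x)+\tfrac14\big(1-x(0)/\sqrt J\big),\qquad F_B=g_B.$$
Alice writes $x=\sum_a\mu_ax_a$ with $|\mu|\le1$, so that $x(0)=\sqrt J|\mu|$. Then
$$F_A(x)+F_B(x)\ge\langle\lambda_{a^*}^0+\lambda_{a^*}^1,x\rangle-2\theta+\frac{1-|\mu|}4\ge\frac{1-\mu_{a^*}}4-2\theta.$$
Every vector occurring in $g_A$ or $g_B$ has inner product at most $\theta$ with $x^*$. Hence (7) gives $L^2\le\theta+J/(2\kappa)+1/(16J)$, and we can take $Z=\sqrt{1+J^2/\kappa}$.

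**Case 4: Smooth losses with a constraint.** We smooth each $g\in\{g_A,g_B\}$ in Case 3. Let the columns of $M$ be the vectors occurring in $g$, and put $p=1+1/(J\ln b)$. Define
$$\tilde g(x)=\max_{\nu\ge0,\ |\nu|\le1}\Big\{\langle M\nu,x\rangle-\theta|\nu|-\frac1{256}\Big(\frac{\|M\nu\|^2}J+\|\nu\|_p^2\Big)\Big\}.$$
Then $\max\{0,g-1/128\}\le\tilde g\le g$, so (8) holds.

To bound the smoothness, split $M\delta$ into its parts on and off the support of $x^*$. Lemma 6(c), the inequality $\|\delta\|_1\le e\|\delta\|_p$ and the bound on $\theta$ give
$$\|M\delta\|_{D^{-1}}^2\le\frac{\|M\delta\|^2}\kappa+\theta\|\delta\|_1^2\le\frac J\kappa\Big(\frac{\|M\delta\|^2}J+(p-1)\|\delta\|_p^2\Big).$$
Let $\nu$ be the maximiser at $x$, and put $H=128J/\kappa$. By Lemma 1(c), moving to a feasible $\nu+\delta$ lowers the objective at $x$ by at least $\|M\delta\|_{D^{-1}}^2/(2H)$. Therefore
$$\tilde g(x+v)-\tilde g(x)-\langle M\nu,v\rangle\le\sup_\delta\Big\{\langle M\delta,v\rangle-\frac{\|M\delta\|_{D^{-1}}^2}{2H}\Big\}\le\frac H2\|v\|_D^2.$$
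So the convex function $\tilde g$ is differentiable and $H$-smooth for $\|\cdot\|_D$. We take $Z=256J^2/\kappa$.

The origin minimises $\tilde g$, so only the linear term contributes to the gradients there. Its dual norm $1/(4\sqrt J)$ is at most $HR$ when $J\ge\sqrt\kappa$.

**Reduction to two players.** Take sets $S_1,S_2$ attaining $\Delta_0$. Give $F_A$ to the agents in $S_1$, give $F_B$ to those in $S_2$, and give the zero function to the others. Then $f(x^*)=0$ and $f\ge(F_A+F_B)/4$ on the feasible set.

Suppose that a protocol uses at most $J\Delta_0/2$ rounds, and divide time into $J/2$ blocks of $\Delta_0$ rounds. Alice simulates $S_1$ and Bob simulates $S_2$. Both simulate the remaining agents using shared randomness.

A message sent by $S_1$ cannot influence a message sent by $S_2$ in the same block. In each block, Bob can therefore announce all messages of $S_2$, after which Alice announces those of $S_1$. Each announcement has at most $\beta$ bits. After $J-1$ announcements, Alice can compute the output $\hat x$ of an agent in $S_1$.

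Alice guesses the leaf with the largest weight in $\mu$. Lemma 2 gives
$$\Pr(\mu_{a^*}>1/2)\le1/b+1/4\le1/2.$$
On the complementary event, (8) gives $F_A(\hat x)+F_B(\hat x)\ge5/64$. Hence $\mathbb Ef(\hat x)>1/128$, and this also holds for some fixed choice of pointers.

**Choice of depth.** Replace each loss $F$ by $x\mapsto F(Rx)/Z$, and rescale the feasible set accordingly. Assumption 1 then holds, the minimiser is a nonnegative unit vector, and the expected error exceeds $1/(128Z)$. In Cases 1 and 2, all the inequalities hold on the whole space, so any feasible set containing these unit vectors may be used.

Choose the largest even $J$ with $Z\le1/(128\varepsilon)$. For sufficiently small $\varepsilon_0$, the four formulas for $Z$ give
$$\max\{2,c\Phi\}\le J\le\sqrt\kappa/\varepsilon,$$
with $J\ge\sqrt\kappa$ in Case 4. The construction uses $O(J^6\kappa^2\ln^3b)$ coordinates, which is at most $d$. Any unused coordinates are set to zero in all the vectors. More than $J\Delta_0/2$ rounds are therefore necessary. □

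**Remark 4.1.** When both theorems apply, the minimax number of rounds lies between $c\Delta_0\Phi$ and $C\Delta\Lambda^4\Phi$. In the right column of Table 1 there is no logarithmic gap. The two theorems apply together for all sufficiently large $d$, since Theorem 2 depends on $B$ only through its logarithm. In particular, transmitting full matrices does not avoid the lower bounds.

**Remark 4.2.** For unconstrained Lipschitz losses with $\kappa=\varepsilon^{-2}$, not knowing $D$ raises the cost from order $1/\varepsilon$ to order $1/\varepsilon^2$. This happens even though $D$ has only two distinct diagonal entries and all local losses share a minimiser.

## 5 | Conclusion

We have determined the high-dimensional communication price of an unknown diagonal preconditioner, up to logarithmic factors and the ratio $\Delta/\Delta_0$. Adaptation is almost free for unconstrained smooth problems. For unconstrained Lipschitz problems, it can square the number of rounds. Under a worst-case convex constraint, it gives no improvement in order over a non-adaptive method.

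The adaptive algorithm assumes a known fixed network and requires each agent to optimise over its own set of safe step sizes, which may be expensive for general losses. We have not optimised the dimension required by the lower bounds. It remains open to characterise the constraint sets on which adaptation is possible.
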